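\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Complete eigenfunctions and prescribed eigenvalues for one-dimensional
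stochastic Hamiltonian systems with a random coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider one-dimensional linear stochastic Hamiltonian systems with boundary
conditions in the class studied by Peng and by Jing and Wang: the coefficients are
deterministic and continuous, the monotonicity condition holds, and $H_{23}=-H_{33}H_{13}$.
The eigenfunctions of such a system are never complete in the space of square integrable
adapted processes. We prove that they can be made complete by an arbitrarily small bounded
adapted perturbation of the single coefficient $H_{22}$, vanishing outside an event of
arbitrarily small probability. At the same time, the eigenvalues above an explicit threshold
can be made to form any prescribed countable dense subset of that half-line. As an application,
for a generic perturbation with values in $[0,\varepsilon]$ (in the sense of Baire, for the $L^1$
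metric), there is no eigenvalue above the threshold and the spectrum there is purely singular
continuous.
\end{abstract}

\noindent{\bf Keywords}: Eigenvalue problem; Stochastic Hamiltonian system; Forward-Backward SDE;
Random coefficients; Completeness; Weyl--von Neumann theorem; Singular continuous spectrum.

\medskip
\noindent{\bf 2020 AMS MSC}: 60H10; 34F05; 34L10; 47A10; 47A55.

\section{Introduction}

Fix $T>0$. Let $B$ be a one-dimensional Brownian motion on a complete probability space
$(\Omega,\sF,\PP)$, and let $\{\sF_t\}$ be its augmented natural filtration. We study the problem
\begin{equation}\label{main}
\left\{
\begin{aligned}
&\dd x_t=\big[H_{21}x_t+\big(H_{22}-(\lambda+V_t)h_{22}\big)y_t+H_{23}z_t\big]\dd t
 +\big[H_{31}x_t+H_{32}y_t+H_{33}z_t\big]\dd B_t,\\
&-\dd y_t=\big[H_{11}x_t+H_{12}y_t+H_{13}z_t\big]\dd t-z_t\,\dd B_t,\qquad t\in[0,T],\\
&x_0=0,\qquad y_T=0 .
\end{aligned}
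\right.
\end{equation}
A real number $\lambda$ is an \emph{eigenvalue} if \eqref{main} has a nonzero square integrable
adapted solution $(x,y,z)$, called an \emph{eigenfunction}. The adapted process $V$, which we call
the \emph{potential}, is a random perturbation of $H_{22}$.

\begin{ass}\label{ass}
The functions $H_{ij}=H_{ji}$ and $h_{22}$ are real, deterministic and continuous on $[0,T]$, and
\[
H_{23}=-H_{33}H_{13},\qquad h_{22}<0,\qquad H_{11}>0,\qquad H_{33}<0,\qquad H_{22}-H_{33}H_{13}^2<0 .
\]
The number $\varepsilon>0$ is such that the last inequality still holds with
$H_{22}-\varepsilon h_{22}$ in place of $H_{22}$.
\end{ass}

Given the first relation, the last three inequalities are the usual monotonicity condition. So
the conditions on the coefficients are those of \cite[Assumption 3.1]{JW2}, and every small
$\varepsilon$ is allowed. Let $\cV$ be the set of progressively measurable processes with values
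in $[0,\varepsilon]$.

The problem was introduced by Peng, who proved the following.

\begin{thm}[\cite{Peng}, Theorem 3.2]
Let Assumption \ref{ass} hold with constant coefficients and $h_{22}=H_{22}$, and let $V=0$. Then
the eigenvalues form a sequence $\lambda_m\to+\infty$, and each eigenspace is one-dimensional.
\end{thm}

Jing and Wang showed that $\lambda_m$ has order $m^2$ \cite{JW1}, and constructed such a sequence
for time-dependent coefficients \cite{JW2}. Systems driven in addition by a Poisson process or a
Markov chain were studied in \cite{WW,CHW}. In all these works the coefficient matrices are
deterministic, and the results resemble those of Sturm--Liouville theory.

They leave two basic questions unanswered. The main theorem of Sturm--Liouville theory is the
eigenfunction expansion: can every square integrable adapted process be expanded in the
eigenfunctions of a stochastic Hamiltonian system? And what becomes of the sequence $\lambda_m$
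when a coefficient depends on the Brownian path as well as on time?

To state our answers, put $h=-h_{22}$, and let $\cH$ be the Hilbert space of progressively
measurable processes with $\|f\|^2=\EE\int_0^Thf^2\dd t<\infty$. Problem \eqref{main} is
equivalent to $(L-V)y=\lambda y$ for a self-adjoint operator $L$ in $\cH$, whose inverse is
essentially the operator of \cite[Section 7]{Peng}. The essential spectrum of $L$ is a half-line
$[\lambda_c,\infty)$, with $\lambda_c$ given by ordinary Sturm--Liouville problems in
\eqref{Lambda} below. Set
\[
\lambda_*=\lambda_c-\varepsilon .
\]
For deterministic coefficients the first question has a negative answer, for an elementary reason.

\begin{prop}\label{prop-det}
Under Assumption \ref{ass} with $V=0$, the $y$-components of the eigenfunctions do not span a
dense subspace of $\cH$.
\end{prop}

The main result of this paper is that a very small amount of randomness can reverse this, and
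that the eigenvalues can then be chosen freely.

\begin{thm}\label{thm-main}
Let Assumption \ref{ass} hold. Let $\cE$ be any countable dense subset of $(\lambda_*,\infty)$,
let $V_0\in\cV$ satisfy $\|V_0\|_\infty<\varepsilon$ (for instance $V_0=0$), and let $\kappa>0$.
Then there is $V\in\cV$, equal to $V_0$ outside an event of probability at most $\kappa$, such that
\begin{enumerate}
\item[(i)] the eigenvalues of \eqref{main} in $(\lambda_*,\infty)$ are exactly the points of $\cE$,
and there are at most two other eigenvalues;
\item[(ii)] $\cH$ has an orthonormal basis consisting of $y$-components of eigenfunctions of
\eqref{main}.
\end{enumerate}
\end{thm}

So completeness holds for a dense set of potentials. The typical behaviour is the opposite one.

\begin{thm}\label{thm-generic}
Let Assumption \ref{ass} hold, and give $\cV$ the complete metric $\EE\int_0^T|V-V'|\dd t$. For
all $V$ in a dense $G_\delta$ subset of $\cV$, the spectrum of $L-V$ contains $[\lambda_*,\infty)$
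and is purely singular continuous in $(\lambda_*,\infty)$. In particular, \eqref{main} then has no
eigenvalue greater than $\lambda_*$.
\end{thm}

\begin{rem}
Every $V\in\cV$ preserves the monotonicity condition and the relation $H_{23}=-H_{33}H_{13}$. Each
of the two theorems therefore shows that the results of \cite{Peng,JW1,JW2} do not extend to bounded
adapted coefficients. We do not claim that the potentials are continuous or Markovian, and we do
not determine the multiplicities in Theorem \ref{thm-main}.
\end{rem}

Theorem \ref{thm-main} is of Weyl--von Neumann type. The classical theorem \cite[Chapter X]{Kato}
produces pure point spectrum by an abstract small operator, while here the perturbation must be
multiplication by an adapted process. From its proof we take the idea of cutting a vector into
narrow spectral pieces. Dense sets of prescribed eigenvalues for one-dimensional Schr\"odinger
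operators were constructed by Naboko \cite{Naboko} and Simon \cite{Simon97}, and singular spectra
on trees by Breuer \cite{Breuer}. Those constructions use an infinite interval or an infinite
tree. Theorem \ref{thm-generic} follows the pattern of Simon's Wonderland theorem \cite{Simon95}.

Our interval is finite, and we use the filtration instead. The noise just before a time $t$ can
select rare events, on which we replace the rest of the potential by one with a resonance at a
chosen place. Like the decorations of a graph in \cite{SA}, these events act on the rest of the
system through a function of $\lambda$ with poles at the resonances. The key step, Lemma
\ref{lem-tune}, tunes the poles path by path. It removes the errors of arbitrarily many approximate
eigenfunctions at once, at a cost that does not grow with their number for the ones we keep. As a
result, a fixed fraction of any vector in a bounded spectral range can be captured by true
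eigenfunctions, and a category argument concludes.

The rest of the paper is arranged as follows. Section \ref{sec-pre} contains preliminaries, and
Section \ref{sec-form} sets up the construction. Section \ref{sec-graft} studies the rare branches.
Section \ref{sec-exist} turns approximate eigenfunctions into exact ones. Theorems \ref{thm-main}
and \ref{thm-generic} are proved in Sections \ref{sec-complete} and \ref{sec-generic}. Section
\ref{sec-det} treats deterministic coefficients and gives an example. Two auxiliary lemmata are
proved in the Appendix. Assumption \ref{ass} is in force throughout.

\section{Preliminaries}\label{sec-pre}

\subsection{A normal form}

Put
\[
\gamma=-H_{33},\qquad \mathsf a=H_{21}+\tfrac12H_{13}^2,\qquad
\mathsf b=H_{33}H_{13}^2-H_{22},\qquad \mathsf c=H_{11},
\]
so that $\gamma,\mathsf c>0$ and $\mathsf b>\varepsilon h$. Let
$\Gamma_t=\exp(\int_0^tH_{13}\dd B-\int_0^tH_{13}^2\dd s)$. Under the equivalent probability
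$\Gamma_T^2\cdot\PP$, the process $B-2\int_0^\cdot H_{13}\dd s$ is a Brownian motion generating the
same filtration. Substitute $(x,y,z)=\Gamma\,(X,Y,Z+H_{13}Y)$. The map $Y\mapsto\Gamma Y$ is unitary
between the spaces $\cH$ of the two probabilities, and it commutes with $V$. Our statements are
therefore unaffected, and we return to the letters $\PP,B,x,y,z$ for the new objects. By It\^o's
formula, the equations in \eqref{main} become
\begin{equation}\label{normal}
\dd x=(\mathsf ax-\mathsf by+hf)\dd t-\gamma z\,\dd B,\qquad
\dd y=-(\mathsf cx+\mathsf ay)\dd t+z\,\dd B
\end{equation}
with $f=(\lambda+V)y$. For general $f$, a square integrable adapted solution of \eqref{normal} is
called a \emph{solution with source $f$}. We name a solution by its $y$-component, and always write
\[
\xi=x+\gamma y .
\]
Let $\cH_t$ be the space of elements of $\cH$ supported in $[t,T]$. Put
$\langle f,g\rangle_t=\EE[\int_t^Thfg\,\dd s\,|\,\sF_t]$ and $\|f\|_t^2=\langle f,f\rangle_t$, and
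write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. For solutions $y,y'$ with sources $f,f'$, the
process $xy'-x'y=\xi y'-\xi'y$ has drift $h(fy'-f'y)$. If $y_T=y'_T=0$, this gives Green's identity
\begin{equation}\label{green}
\langle f,y'\rangle_t-\langle f',y\rangle_t=\xi'_ty_t-\xi_ty'_t .
\end{equation}

\subsection{The operators}

With $z=0$, \eqref{normal} is a system of ODEs, and $y\mapsto f$ is a regular Sturm--Liouville
expression with weight $h$. Let $\ell$ be its self-adjoint realization on $[0,T]$ with
$x(0)=y(T)=0$, and $\ell_t$ its realization on $[t,T]$ with $\xi(t)=y(T)=0$. The eigenvalues
$\nu_1(t)<\nu_2(t)<\cdots$ of $\ell_t$ are simple and continuous in $t\in[0,T)$, and
$\nu_1(t)\to\infty$ as $t\to T$. Define
\begin{equation}\label{Lambda}
\Lambda_t=\min_{t\le s<T}\nu_1(s),\qquad \lambda_c=\Lambda_0 .
\end{equation}

\begin{lem}\label{lem-op}
For $f\in\cH$ there is a unique solution $y=Gf$ with source $f$ and $x_0=y_T=0$. For $f\in\cH_t$
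there is a unique solution $y=G_tf$ on $[t,T]$ with source $f$ and $\xi_t=y_T=0$. Moreover:
\begin{enumerate}
\item[(i)] $L=G^{-1}$ and $L_t=G_t^{-1}$ are self-adjoint and bounded below by
$\min(\mathsf b/h)>\varepsilon$, and $G_t$ commutes with multiplication by bounded
$\sF_t$-measurable variables;
\item[(ii)] $L$ is unitarily equivalent to
$\ell\oplus\int_{[0,T)}^{\oplus}(\mathrm{Id}_{L^2(\sF_s)}\otimes\ell_s)\,\dd s$, and
$\inf\spec L_t=\Lambda_t$;
\item[(iii)] these solutions satisfy $\EE\sup(x^2+y^2)\le C\|f\|^2$, and
$\|\xi_{s'}-\xi_s\|_2\le o(1)\|f\|$ as $|s'-s|\to0$, uniformly in $t,s,s'$ and $f$.
\end{enumerate}
\end{lem}

The proof is in the Appendix. The eigenvalues of \eqref{main} are thus those of $L-V$. The forms of
$\ell$ and $\ell_0$ differ by the rank one form $\gamma(0)y(0)^2$, so the second eigenvalue of
$\ell$ is at least $\nu_1(0)\ge\lambda_c$. By (ii) and the min-max principle,
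\begin{equation}\label{below}
\text{the spectral subspace of $L-V$ for $(-\infty,\lambda_*)$ has dimension at most one.}
\end{equation}
Let $\pi_f^V$ be the spectral measure of $f$ for $L-V$. If $V_n\to V$ in measure, then $V_n\to V$
strongly as operators, so $\pi_f^{V_n}\to\pi_f^V$ weakly. Hence $V\mapsto\pi^V_f(J)$ is lower
semicontinuous for open $J$, and upper semicontinuous for closed $J$.

\subsection{Potentials with a given resonance}\label{sec-branch}

Fix $R>\lambda_c+1$. From now on, $C$ denotes constants depending only on the coefficients,
$\varepsilon$ and $R$. We only use times $t$ with $\nu_1(t)\le R+\varepsilon$; they form a compact
subset of $[0,T)$.

Let $\mu>0$ be small, and let $\chi:[0,T]\to[0,\mu]$ be deterministic. Denote by $\nu_j^\chi$ and
$\phi_j$ the eigenvalues and normalized eigenfunctions of $\ell_t-\chi$. Put
\[
\Delta_j=\nu^\chi_j-\nu^\chi_1,\qquad \Delta=\{\Delta_j:j\ge1\},\qquad W^u=\chi+\nu_1^\chi-u .
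\]
Then $\ell_t-W^u$ has spectrum $u+\Delta$. For $\lambda\notin u+\Delta$, consider the solution of
the ODE with source $(\lambda+W^u)y$, $\xi(t)=1$ and $y(T)=0$. By \eqref{green} it is
$y=\sum_j\phi_j(t)(u+\Delta_j-\lambda)^{-1}\phi_j$. The series converges in the form norm, so
\[
y(t)=M(\lambda-u),\qquad\text{where}\quad M(v)=\sum_j\frac{\phi_j(t)^2}{\Delta_j-v}.
\]
By compactness in $t$ and smallness of $\mu$, we have $\Delta_2\ge1/C$, $M(-1)\le C$ and
$\alpha:=\phi_1(t)^2\in[1/C,C]$, and at most $C$ of the $\Delta_j$ are below $R+2$. It follows that
\begin{gather}
|y(t)|+\|y\|\le \frac{C}{\min\{1,\dist(\lambda-u,\Delta)\}}\qquad\text{if }|\lambda-u|\le R+1,\label{M1}\\
M(v)=-\frac{\alpha}{v}+M_0(v),\qquad |M_0(v)|+|M_0'(v)|\le C\qquad\text{if }|v|\le2\mu .\label{M2}
\end{gather}
The function $\chi$ serves only to avoid unwanted resonances, by the next lemma, which is also
proved in the Appendix.

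\begin{lem}\label{lem-nonres}
For $\mu\le1/C$ and any $v_1,\dots,v_K\in[-R,R]$, one can choose $\chi$ so that
$|\Delta_j-v_i|\ge\mu/(CK)$ for all $i$ and all $j\ge2$.
\end{lem}

\section{Formulation}\label{sec-form}

Fix also $\varepsilon_0\in(0,\varepsilon)$, and put $\Sigma=[\lambda_c-\varepsilon_0,R-1]\subset(0,\infty)$.
Let $\mu_0\le\min\{\varepsilon_0,1/4\}$ be sufficiently small in terms of the constants $C$.

A \emph{$\rho$-quasimode} of $V$ at $\lambda$ is a vector $y$ in the domain of $L$ whose
\emph{error} $\|(L-V-\lambda)y\|$ is at most $\rho$. An \emph{eigenfamily} of $V$ on a set $E$ is a
family $e_\lambda\in\ker(L-V-\lambda)$, $\lambda\in E$. No normalization is imposed, and zero
vectors are allowed.

We shall change the potential infinitely often, and it must stay below $\varepsilon$. To control
this, put $|V|=\max\{\varepsilon_0,\|V\|_\infty\}$, $\Lambda_s(V)=\inf\spec(L_s-V)$, and
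\[
d_V(\lambda)=\min\big\{d\ge\varepsilon_0:\ \Lambda_s(V)\ge\min\{\lambda,\Lambda_s-d\}
\text{ for all }s\in[0,T)\big\}.
\]
This is the size of $V$ as seen from the spectrum below $\lambda$. It is nondecreasing in
$\lambda$, and $d_V\le|V|$. We call $V'\in\cV$ a \emph{$\kappa$-modification} of $V$ if $V'=V$
outside an event of probability at most $\kappa$, and
\[
|V'|\le|V|+\kappa,\qquad d_{V'}(\lambda-\kappa)\le d_V(\lambda)+\kappa\quad\text{for all }\lambda\le R .
\]
In successive modifications the parameters $\kappa$ add up. This remains true for an infinite
sequence with summable parameters. Indeed, the potentials $V_n$ then converge to some $V'$ by the
Borel--Cantelli lemma, and $\Lambda_s(V')\ge\limsup_n\Lambda_s(V_n)$.

A \emph{window} is an interval $I=[a,a+\mu]$ with $a\in\Sigma$ and $0<\mu\le\mu_0$. Given $V$, its
\emph{time} $t$ is the largest solution of
\[
\nu_1(t)=a+2\mu+d_V(a+2\mu),
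\]
and its \emph{height} is $\sigma=d_V(a+2\mu)+4\mu$. The right side above exceeds $\lambda_c$. So
$t$ exists, $0<t<T$, and $\Lambda_t=\nu_1(t)$. From the definitions and
$\nu_1(t)-\mu\le\nu_1^\chi\le\nu_1(t)$ we get
\begin{equation}\label{window}
\Lambda_t(V)\ge a+2\mu,\qquad \Lambda_t-\sigma=a-2\mu,\qquad
0\le W^u\le\sigma\quad\text{for }u\in[a-\mu,a+2\mu].
\end{equation}
We only use windows with $\sigma\le\varepsilon$.

We now define the basic operation. Let $u_1,\dots,u_n\in[a-\mu,a+2\mu]$ and $w\ge0$ be
$\sF_t$-measurable, with $nw\le\bar w$ for a constant $\bar w\in(0,1]$. For $0<\eta<t$, let $U_\eta$
be a function of $B_t-B_{t-\eta}$ that is uniformly distributed on $(0,1)$. Put
\[
A_i=\{(i-1)w<U_\eta\le iw\},\qquad A=\bigcup_iA_i\subset\{U_\eta\le\bar w\}.
\]
The \emph{graft} is the potential $V'\in\cV$ equal to $W^{u_i}$ on $(t,T]\times A_i$, the $i$-th
\emph{branch}, and equal to $V$ elsewhere. The parameter $\eta$ is always chosen last. Only finitely
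many vectors are considered at each graft, so one small $\eta$ serves for all of them.

\section{The effect of rare branches}\label{sec-graft}

\begin{lem}\label{lem-height}
For small $\eta$, the graft satisfies $|V'|\le\max\{|V|,\sigma\}$ and, with $\tau=C\sqrt{\bar w}$,
\begin{equation}\label{height}
d_{V'}(\lambda-\tau)\le
\begin{cases}
d_V(\lambda)+\tau,&\lambda\le a-2\mu,\\
\max\{d_V(\lambda),\sigma\}+\tau,&\lambda\le R.
\end{cases}
\end{equation}
In particular, $V'$ is a $(4\mu+C\sqrt{\bar w})$-modification of $V$.
\end{lem}

\begin{proof}
We show that for all $s$,
\begin{equation}\label{stab}
\Lambda_s(V')\ge\min\{R,\ \Lambda_s(V),\ \Lambda_{s\vee t}-\sigma\}-C\sqrt{\bar w}.
\end{equation}
For $s\ge t$ this is clear, since $\one_A$ commutes with $L_s$.

Let $s<t$, and let $\Pi$ be multiplication by the indicator of $(t,T]\times A$. Take $f=\Pi f$ and
$y=G_tf$, extended by zero to $[s,t)$. Then $y_t$ vanishes outside $A$. For $g\in\cH_s$, let
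$\xi^g$ belong to the solution $G_sg$. By \eqref{green},
\[
\langle G_sf-G_tf,g\rangle=\EE[y_t\xi^g_t].
\]
If $s\le t-\eta$, then $\|\xi_t^g-\xi^g_{t-\eta}\|_2\le o(1)\|g\|$ by Lemma \ref{lem-op}(iii), and
$\|\one_A\xi^g_{t-\eta}\|_2\le C\sqrt{\bar w}\|g\|$ because $U_\eta$ is independent of
$\sF_{t-\eta}$. If $s>t-\eta$, then $\|\xi_t^g\|_2\le o(1)\|g\|$ because $\xi_s^g=0$. Thus, for
small $\eta$, we have $\|(G_s-G_t)\Pi\|\le C\sqrt{\bar w}$ for all $s<t$. As $G_t$ commutes with $\Pi$,
\[
\big\|G_s-(1-\Pi)G_s(1-\Pi)-\Pi G_t\Pi\big\|\le C\sqrt{\bar w}.
\]
For a bounded multiplier $Y\ge0$ and $c>0$, the inequality $Y\le cL_s$ is equivalent to
$\|Y^{1/2}G_sY^{1/2}\|\le c$. Let $\lambda>0$ be the minimum in \eqref{stab}, and let
$Y=\lambda+V'$. Since $\lambda+V\le L_s$ and $\lambda+\sigma\le L_t$, each of the two diagonal
blocks contributes norm at most $1$. Hence $Y\le(1+C\sqrt{\bar w})L_s$, which gives \eqref{stab}.

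Now $\Lambda_{s\vee t}-\sigma\ge\max\{a-2\mu,\Lambda_s-\sigma\}$, so \eqref{height} follows. For
the last assertion, use the second line of \eqref{height} if $\lambda\ge a+2\mu$, where
$\sigma\le d_V(\lambda)+4\mu$. Otherwise use the first line at $\lambda-4\mu$.
\end{proof}

The next lemma says that a jump of $y$ at time $t$ matters only through its average over the branches.

\begin{lem}\label{lem-transport}
Let $|\lambda|\le R$. Let $y$ be a solution with source $(\lambda+V)y+r$ on each of $[0,t)$ and
$[t,T]$, with $x_0=y_T=0$ and $\xi_{t-}=\xi_t$. For $1\le i\le n$, let $y^i$ be a square integrable
$\sF_t$-measurable solution of the ODE on $[t,T]$ with source $(\lambda+W^{u_i})y^i$,
$\xi^i(t)=\xi_t$ and $y^i(T)=0$. Let $\tilde y$ equal $y^i$ on $[t,T]\times A_i$ and $y$ elsewhere,
and put
\[
\bar\zeta=y_t-y_{t-}+w\sum_i\big(y^i(t)-y_t\big).
\]
Then there is $y'$ in the domain of $L$ such that, as $\eta\to0$,
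\begin{gather*}
\|y'-\tilde y\|\le C\|\bar\zeta\|_2+o(1),\qquad
\|(L-V'-\lambda)y'\|\le\|r\|+C\|\bar\zeta\|_2+o(1),\\
\|\tilde y-y\|\le\Big(\EE\sum_iw\|y^i\|_t^2\Big)^{1/2}+\sqrt{\bar w}\,\|y\|+o(1).
\end{gather*}
\end{lem}

\begin{proof}
We first note that for $X\in L^k(\sF_t)$, $k=1,2$,
\begin{equation}\label{mix}
\EE[X\one_{A_i}\,|\,\sF_{t-\eta}]\to wX\quad\text{in }L^k .
\end{equation}
Indeed, the conditional expectations $X_\eta,w_\eta$ of $X,w$ given $\sF_{t-\eta}$ converge to
$X,w$, since $\sF_{t-}=\sF_t$. For any $\kappa>0$, replacing $w$ by $w_\eta$ changes $A_i$ by an
event of probability at most $\PP(|w-w_\eta|>\kappa)+4n\kappa$. So both replacements cause an error
$o(1)$ in $L^k$. After them, the left side of \eqref{mix} equals $w_\eta X_\eta$ by independence.
The bound for $\|\tilde y-y\|$ follows from \eqref{mix} with $k=1$.

Since $A_i\in\sF_t$, the process $\tilde y$ is a solution on each of the two intervals, with source
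$\tilde f=(\lambda+V')\tilde y+\tilde r$, where $|\tilde r|\le|r|$. Its $\xi$-component is continuous,
and $\tilde y$ jumps at $t$ by
\[
\zeta=y_t-y_{t-}+\sum_i\one_{A_i}\big(y^i(t)-y_t\big).
\]
Put $y'=G\tilde f$. For $g\in\cH$, let $\xi^g$ belong to $Gg$. Green's identity on the two intervals
gives $\langle y'-\tilde y,g\rangle=\EE[\zeta\xi_t^g]$. By Lemma \ref{lem-op}(iii),
\[
\|y'-\tilde y\|\le C\big\|\EE[\zeta\,|\,\sF_{t-\eta}]\big\|_2+o(1)\|\zeta\|_2 .
\]
Here $\|\zeta\|_2$ is bounded in $\eta$, and the conditional expectation tends to $\bar\zeta$ by
\eqref{mix}. Finally, $(L-V'-\lambda)y'=\tilde r+(\lambda+V')(\tilde y-y')$.
\end{proof}

Quasimodes away from the resonances are hardly disturbed.

\begin{cor}\label{cor-far}
Let $y$ be a $\rho$-quasimode of $V$ at $\lambda\in\Sigma$, with $\|y\|\le\beta$ and $\rho\le\beta$.
Suppose that $\dist(\lambda-u_i,\Delta)\ge D/2$ for all $i$, where $0<D\le1$. For small $\eta$ there
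is a $(\rho+C\beta\bar w/D)$-quasimode $y'$ of $V'$ at $\lambda$ with
\[
\|y'-y\|\le C\beta\sqrt{\bar w}/D,\qquad \|\one_{A^c}(y'-y)\|\le C\beta\bar w/D .
\]
\end{cor}

\begin{proof}
By \eqref{M1}, the $y^i$ exist and $|y^i(t)|+\|y^i\|_t\le C|\xi_t|/D$. By Lemma \ref{lem-op}(iii),
$\|\xi_t\|_2+\|y_t\|_2\le C\beta$. So $\|\bar\zeta\|_2\le C\beta\bar w/D$, and Lemma
\ref{lem-transport} applies.
\end{proof}

We come to the key lemma. It is essential that $C_1$ does not depend on $\mu$, $\varepsilon_0$, $R$,
$V$, or the number of quasimodes.

\begin{lem}\label{lem-tune}
Let $I=[a,a+\mu]$ be a window, with any choice of $\chi$. Let $0<\rho\le\delta\le\mu$ and
$\rho\le\mu^2$, and let $F\subset I\cap(a+\delta\mathbb Z)$ be nonempty. For $\lambda\in F$, let
$y_\lambda$ be a $\rho$-quasimode of $V$ at $\lambda$ with $\|y_\lambda\|\le\beta$, where
$\beta\ge1$, and put
\[
S_\lambda=\sum_{\lambda'\in F\setminus\{\lambda\}}\frac{\delta}{\lambda'-\lambda}.
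\]
Then there is a graft with $\dist(u_i,F)\le\delta/2$ and $\bar w=C\,\#F\,\rho\delta/\mu^2$ that has
the following property. For every $\rho'>0$ and all small $\eta$, there are $\rho'$-quasimodes
$y'_\lambda$ of $V'$ at the points $\lambda\in F$ with
\[
\|y'_\lambda-y_\lambda\|\le C_1\beta\,(1+|S_\lambda|)\sqrt{\rho/\delta},\qquad
\|\one_{A^c}(y'_\lambda-y_\lambda)\|\le C\rho/\mu .
\]
Here $C_1$ depends only on the coefficients, $\varepsilon$, and an upper bound for $a$.
\end{lem}

\begin{proof}
Only spectral parameters below $a+1$ occur, so the constants in this proof have the dependence
claimed for $C_1$.

\textbf{Step 1. Solutions after time $t$.} Let $\lambda\in I$. By \eqref{window}, the resolvent
$\cR_\lambda=(L_t-V-\lambda)^{-1}$ has norm at most $1/\mu$. It commutes with $\sF_t$-measurable
multipliers, so $\|\cR_\lambda f\|_t\le\|f\|_t/\mu$ almost surely. Let $\psi^0$ be the deterministic
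solution with source $0$, $\xi(t)=1$ and $y(T)=0$. Then
\[
\psi_\lambda=\psi^0+\cR_\lambda(\lambda+V)\psi^0
\]
is the solution with source $(\lambda+V)\psi_\lambda$, $\xi_t=1$ and $y_T=0$. Put
$m_\lambda=\psi_\lambda(t)$ and $N=\|\psi_a\|_t^2$. From
$\psi_\lambda-\psi_{\lambda'}=(\lambda-\lambda')\cR_\lambda\psi_{\lambda'}$ we get
$\frac12\sqrt N\le\|\psi_\lambda\|_t\le2\sqrt N$. Let $\phi$ be the first normalized eigenfunction of
$\ell_t$. By \eqref{green},
\[
\langle(\lambda+V-\nu_1(t))\psi_\lambda,\phi\rangle_t=-\phi(t),\qquad
\langle(\lambda+V)\psi_\lambda,\psi^0\rangle_t=m_\lambda-\psi^0(t).
\]
Since $|\phi(t)|\ge1/C$, we conclude that
\begin{equation}\label{N}
1/C\le N\le C/\mu^2,\qquad |m_\lambda|\le C\sqrt N\le C/\mu .
\end{equation}

\textbf{Step 2. The error is moved into one jump.} Fix $\lambda\in F$, and write $y=y_\lambda$ and
$r=(L-V-\lambda)y$. On $[0,t]$, let $\check y$ be the pathwise solution of the ODE with source
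$(\lambda+V)\check y+r$ and $\check x_0=\check y_0=0$. By Gronwall's inequality,
$\EE\sup(\check x^2+\check y^2)\le C\rho^2$. Put $X_\lambda=\xi_t-\check\xi_t$ and
\[
\hat y=y-\check y\quad\text{on }[0,t),\qquad \hat y=X_\lambda\psi_\lambda\quad\text{on }[t,T].
\]
Then $\hat y$ satisfies the hypothesis of Lemma \ref{lem-transport} with $r=0$. On $[t,T]$ we have
$y=\xi_t\psi_\lambda+\cR_\lambda r$, and $(\cR_\lambda r)(t)=\langle r,\psi_\lambda\rangle_t$ by
\eqref{green}. Hence
\[
p_\lambda:=\hat y_{t-}-\hat y_t=\langle r,\psi_\lambda\rangle_t-\check y_t+m_\lambda\check\xi_t .
\]
Together with \eqref{N}, this gives
\begin{equation}\label{prepared}
\|\hat y-y\|\le C\rho/\mu,\qquad \EE[p_\lambda^2/N]\le C\rho^2,\qquad
\EE[NX_\lambda^2]\le4\|\hat y\|^2\le C\beta^2 .
\end{equation}

\textbf{Step 3. The resonances are tuned.} Take $n=2\#F\le4\mu/\delta$ branches and
$w=\rho\delta N$. By \eqref{N}, $nw\le\bar w\le C\rho/\mu\le1$. The numbers $u_i$ will be
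\[
u_\lambda^\pm=\lambda+\theta\delta(q_\lambda\pm1),\qquad\lambda\in F,
\]
where $\theta\le1/8$ is a small constant and $q\in[-1,1]^F$ is $\sF_t$-measurable. We want
$\bar\zeta=0$ for every $\lambda\in F$, that is,
\begin{equation}\label{match}
\sum_iy^i_\lambda(t)=\frac{p_\lambda}{w}+n\,m_\lambda X_\lambda .
\end{equation}
Fix a sample point. If $X_\lambda=0$, set $q_\lambda=1$, so that $u_\lambda^-=\lambda$. Then
\eqref{match} holds if we take $y^i_\lambda=p_\lambda\phi_1/(w\phi_1(t))$ on that branch and
$y^i_\lambda=0$ on the others.

If $X_\lambda\ne0$ and $|q_\lambda|<1$, then $y_\lambda^i(t)=X_\lambda M(\lambda-u_i)$. Separating
the polar parts of the two branches belonging to $\lambda$, write
\[
\sum_iM(\lambda-u_i)=\frac{\alpha}{\theta\delta}\,\varphi(q_\lambda)+Q_\lambda(q),\qquad
\varphi(v)=\frac1{v+1}+\frac1{v-1}.
\]
For $\lambda'\ne\lambda$ we have $|u^\pm_{\lambda'}-\lambda|\ge\frac34|\lambda'-\lambda|$. Using
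\eqref{M2}, $\sum_{k\ge1}(k\delta)^{-2}\le2\delta^{-2}$ and $n\le1/\delta$, we obtain on $[-1,1]^F$
\begin{equation}\label{Q}
|Q_\lambda(q)|\le\frac{C(1+|S_\lambda|)}{\delta},\qquad
|Q_\lambda(q)-Q_\lambda(q')|\le\frac{C\theta}{\delta}\,|q-q'|_\infty .
\end{equation}
The function $\varphi$ maps $(-1,1)$ bijectively onto $\mathbb R$, and $|\varphi'|\ge2$. So
\eqref{match} reads
\begin{equation}\label{fixed}
q_\lambda=\varphi^{-1}\Big(\frac{\theta\delta}{\alpha}
\Big[\frac{p_\lambda}{wX_\lambda}+n\,m_\lambda-Q_\lambda(q)\Big]\Big).
\end{equation}
Together with $q_\lambda=1$ for $X_\lambda=0$, this is a fixed point equation on $[-1,1]^F$, with
Lipschitz constant $C\theta^2$. Fix $\theta$ so that $C\theta^2\le1/2$. There is then a unique
solution. It is $\sF_t$-measurable, being the limit of the iterates.

\textbf{Step 4. The cost.} Let $X_\lambda\ne0$. One of the two terms of $\varphi(v)$ has modulus at
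most $1$, so $(v+1)^{-2}+(v-1)^{-2}\le3+2\varphi(v)^2$. By \eqref{M1},
\[
\sum_i\|y^i_\lambda\|_t^2\le C\sum_i\frac{X_\lambda^2}{(u_i-\lambda)^2}
\le\frac{CX_\lambda^2}{\delta^2}\big(1+\varphi(q_\lambda)^2\big).
\]
By \eqref{N}, $n|m_\lambda|\le C/\delta$. So \eqref{Q} and \eqref{fixed} give
\[
\sum_i\|y^i_\lambda\|_t^2\le C\Big(\frac{p_\lambda^2}{w^2}+(1+S_\lambda^2)\frac{X_\lambda^2}{\delta^2}\Big),
\]
and this also holds when $X_\lambda=0$. In particular the $y^i_\lambda$ are square integrable, as $w$
is bounded below. Multiplying by $w=\rho\delta N$ and using \eqref{prepared}, we get
\[
\EE\sum_iw\|y_\lambda^i\|_t^2\le C\beta^2(1+S_\lambda^2)\,\rho/\delta .
\]
Apply Lemma \ref{lem-transport} to $\hat y$, with $r=0$ and $\bar\zeta=0$. Since
$\rho/\mu+\sqrt{\bar w}\le C\sqrt{\rho/\delta}$, the assertions follow.
\end{proof}

We always use Lemma \ref{lem-tune} together with Corollary \ref{cor-far}. The latter applies to
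any further quasimode at a point whose distance from $F+\Delta$ is at least $D\ge\delta$.

\section{The existence of eigenvalues}\label{sec-exist}

\begin{prop}\label{prop-exact}
Let $\beta\ge1$ and $\varepsilon_1<\varepsilon$. The following holds for all $\rho>0$ that are small
enough in terms of $\beta$, $\varepsilon_1$ and the fixed data. Let $|V|\le\varepsilon_1$, let the
points of $E\subset\Sigma$ have mutual distances at least $\rho^{1/50}$, and let $y_\lambda$,
$\lambda\in E$, be $\rho$-quasimodes of $V$ of norm at most $\beta$. Then some
$\rho^{1/50}$-modification of $V$ has an eigenfamily on $E$ with
$\|e_\lambda-y_\lambda\|\le\rho^{1/5}$.
\end{prop}

\begin{proof}
Constants may now depend on $\beta$. We have $K=\#E\le C\rho^{-1/50}$. Treat the points
$\lambda\in E$ one after another. For each, apply Lemma \ref{lem-tune} to the current potential with
\[
a=\lambda,\qquad F=\{\lambda\},\qquad \mu=\rho^{1/20},\qquad\delta=\rho^{1/2},\qquad\rho'=\rho^2,
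\]
and with $2\rho$ in place of $\rho$. Then $\bar w\le C\rho^{1.4}$. Since $\mu/K\ge\rho^{0.07}/C$,
Lemma \ref{lem-nonres} gives a $\chi$ for which the other points of $E$ have distance at least
$D=\rho^{1/10}$ from $\lambda+\Delta$.

This step moves $y_\lambda$ by at most $C\rho^{1/4}$. By Corollary \ref{cor-far}, it moves each other
vector by at most $C\rho^{0.6}$, and adds at most $C\rho^{1.3}$ to its error. As
$K\rho^{1.3}\le C\rho^{1.28}$, all errors stay below $2\rho$ during the $K$ steps, and at the end they
are at most $\rho^{5/4}$. Each vector has moved by at most $C\rho^{1/4}$. By Lemma \ref{lem-height},
the new potential is a $C\rho^{0.03}$-modification of $V$.

Repeat with $\rho^{5/4}$ in place of $\rho$, and so on. For small $\rho$, the displacements add up to
at most $\rho^{1/5}$, and the modification parameters to at most $\rho^{1/50}$. In particular, all
norms stay below $\beta+1$ and all heights below $\varepsilon$, so every step is allowed. The
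potentials and the vectors converge, and the errors tend to zero. Since $L$ is closed, the limits
form an eigenfamily.
\end{proof}

\begin{cor}\label{cor-create}
Let $|V|<\varepsilon$, let $(e_\lambda)$ be an eigenfamily of $V$ on a finite set $E\subset\Sigma$,
and let $\lambda_0\in\Sigma\setminus E$ and $\kappa>0$. Then some $\kappa$-modification of $V$ has an
eigenfamily $(e'_\lambda)$ on $E\cup\{\lambda_0\}$ with $e'_{\lambda_0}\ne0$ and
$\|e'_\lambda-e_\lambda\|\le\kappa$ for $\lambda\in E$.
\end{cor}

\begin{proof}
Take a window with $a=\lambda_0$ and small fixed $\mu$. By Lemma \ref{lem-nonres}, choose $\chi$ so
that $E$ does not meet $\lambda_0+\Delta$. Graft one branch, with $u_1=\lambda_0$ and constant
$w=\bar w$. In Lemma \ref{lem-transport}, take $y=0$ and $y^1=\phi_1/\sqrt w$. Then $\|\tilde y\|=1$
and $\bar\zeta=\sqrt w\,\phi_1(t)$. We obtain an $O(\sqrt w)$-quasimode at $\lambda_0$ of norm
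$1+O(\sqrt w)$. By Corollary \ref{cor-far}, the $e_\lambda$ move by $O(\sqrt w)$ and become
$O(w)$-quasimodes. For small $w$, Proposition \ref{prop-exact} completes the proof.
\end{proof}

\section{The completeness of eigenfunctions}\label{sec-complete}

The vectors of an eigenfamily are mutually orthogonal. For an eigenfamily $(e_\lambda)$ on $F$ and
$f\in\cH$, we say that it \emph{captures} the mass
\[
\sum_{\lambda\in F,\ e_\lambda\ne0}\frac{\langle f,e_\lambda\rangle^2}{\|e_\lambda\|^2}
\]
of $f$. This is the squared norm of the projection of $f$ onto its closed span. For a window
$I=[a,a+\mu]$, put $I^\circ=(a+\mu/4,a+3\mu/4)$. Let $\vartheta=\frac16(2+6C_1)^{-2}$.

\begin{lem}\label{lem-capture}
Let $|V|<\varepsilon$, and let $(e_\lambda)$ be an eigenfamily of $V$ on a finite set
$E\subset\Sigma$. Let $I=[a,a+\mu]\subset\Sigma\setminus E$ be a window with
$\sigma_*:=d_V(a+3\mu)+40\mu<\varepsilon$. For $f\in\cH$ and $\kappa>0$, there are $V'\in\cV$, a
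finite set $F\subset I$, and an eigenfamily $(e'_\lambda)$ of $V'$ on $E\cup F$ such that
\begin{enumerate}
\item[(i)] $V'=V$ outside an event of probability at most $\kappa$, and
$\|e'_\lambda-e_\lambda\|\le\kappa$ for $\lambda\in E$;
\item[(ii)] $|V'|\le\max\{|V|,\sigma_*\}+\kappa$, and $d_{V'}(\lambda-\kappa)\le d_V(\lambda)+\kappa$
for $\lambda\le a-2\mu$;
\item[(iii)] $(e'_\lambda)_{\lambda\in F}$ captures mass at least $\vartheta\,\pi_f^V(I^\circ)$ of $f$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\pi_f^V(I^\circ)>0$, $\kappa<\mu$ and
$\max\{|V|,\sigma_*\}+\kappa<\varepsilon$. If atoms carry more than half of $\pi_f^V(I^\circ)$, take
$V'=V$ and add finitely many projections of $f$ onto eigenspaces. Otherwise, let $f_c$ be the
component of $f$ in the continuous subspace of $L-V$. Its spectral measure $\pi_c$ has no atoms, and
$\pi_c(I^\circ)\ge\frac12\pi_f^V(I^\circ)$.

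\textbf{Step 1. Parameters.} Fix $\mu'\le\mu_0$ with $40\,\#E\,\mu'\le\kappa/2$. Below we make
$10(1+\#E)$ grafts, and for each we declare certain points \emph{bad}. The number of bad points within
distance $1$ of $I$ will be at most some $n_0\ge1$, which depends only on $\#E$ and the fixed data
(Section \ref{sec-branch}); the other bad points are ignored. Fix $D\in(0,1)$ so small that
\begin{itemize}
\item any $n_0$ intervals of length $2(n_0+2)D$ have total $\pi_c$-mass at most $\frac14\pi_c(I^\circ)$;
\item $D$ is less than the mutual distances in $E$, and less than the bound $\mu'/(C\#E)$ of Lemma
\ref{lem-nonres}.
\end{itemize}
Now let $\delta\to0$. The symbols $O$ and $o$ refer to this limit. Start with
$F=I\cap(a+\delta\mathbb Z)$ and
\[
c_\lambda=\pi_c\big([\lambda,\lambda+\delta)\big)^{1/2},\qquad
y_\lambda=c_\lambda^{-1}\one_{[\lambda,\lambda+\delta)}(L-V)f_c,\qquad\lambda\in F,
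\]
where $y_\lambda=0$ if $c_\lambda=0$. These are mutually orthogonal $\delta$-quasimodes of norm at
most $1$, and $\langle f,y_\lambda\rangle=c_\lambda$.

\textbf{Step 2. Ten cycles.} Put $\rho_k=\delta^{(3/2)^k}$. Suppose that all errors on $E\cup F$ are
$O(\rho_k)$, as is the case for $k=0$. Cycle $k$, for $k=0,\dots,9$, has two parts.

(a) Take the window $I$ with $\chi=0$. Declare the points of $E-\Delta$ bad, and delete from $F$ all
points within $D$ of them. Apply Lemma \ref{lem-tune} with $\rho'=\rho_{k+1}$, and with $\rho=\delta$
if $k=0$, or $\rho$ a constant multiple of $\rho_k$ if $k\ge1$. Here $\bar w=O(\rho_k)$. So by Corollary
\ref{cor-far} the errors on $E$ remain $O(\rho_k)$. If $k=0$, we then also delete the points with
$|S_\lambda|>5$. At that moment the remaining vectors on $F$ have norm at most $1+6C_1$.

(b) For each $\lambda\in E$ in turn, take the window $[\lambda,\lambda+\mu']$, with $\chi$ such that
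the other points of $E$ have distance at least $D$ from $\lambda+\Delta$. Declare the points of
$\lambda+\Delta$ bad, and delete from $F$ all points within $D$ of them. Apply Lemma \ref{lem-tune}
to the single point $\lambda$, with $\rho$ a constant multiple of $\rho_k$, with $\sqrt\rho$ in place
of $\delta$, and with $\rho'=\rho_{k+1}$. Here $\bar w=O(\rho_{k+1})$. So by Corollary \ref{cor-far}
all other errors grow by $O(\rho_{k+1})$.

At the end of the cycle, all errors are $O(\rho_{k+1})$. Since $(3/2)^{10}>57$, after ten cycles
Proposition \ref{prop-exact} applies with $\rho=\delta^{50}$. It gives $V'$ and $(e'_\lambda)$.

For $k\ge1$, part (a) moves the vectors on $F$ by $O(\delta^{1/4}\log(1/\delta))$. Every other
displacement, except that of the vectors on $F$ in the very first graft, is $O(\delta^{1/4})$. Let $A$
be the union of the events of all grafts in the ten cycles. Then $\PP(A)=O(\delta)$, and (i) holds.
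Moreover, by Lemma \ref{lem-tune}, Corollary \ref{cor-far} and Proposition \ref{prop-exact},
\begin{equation}\label{final}
\|e'_\lambda\|\le2+6C_1,\qquad\|\one_{A^c}(e'_\lambda-y_\lambda)\|=O(\delta)
\end{equation}
uniformly for $\lambda$ in the final set $F$.

\textbf{Step 3. Heights.} Add up the modification parameters of the grafts (b) and of the last step,
and the numbers $\tau$ of the grafts (a). The total is at most $40\,\#E\,\mu'+o(1)\le\kappa$. Let
$\kappa_k$ be the partial sum before cycle $k$, and $V_k$ the potential at that moment. By
\eqref{height} and induction,
\[
d_{V_k}(a+3\mu-\kappa_k)\le d_V(a+3\mu)+4k\mu+\kappa_k .
\]
Indeed, since $\kappa_k<\mu$, this bounds the height of the next graft (a) by
$d_V(a+3\mu)+4(k+1)\mu+\kappa_k\le\sigma_*+\kappa_k$. This proves the first part of (ii), and shows
that all heights were below $\varepsilon$. The second part of (ii) follows by using the first line of
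\eqref{height} for the grafts (a).

\textbf{Step 4. The captured mass.} Let $F_*$ consist of those $\lambda\in a+\delta\mathbb Z$ for which
$[\lambda,\lambda+\delta)$ meets $I^\circ$ and whose distance from every bad point is at least
$(n_0+1)D$. For such $\lambda$, the sum $S_\lambda$ over the full grid $I\cap(a+\delta\mathbb Z)$ has
modulus at most $\log3+o(1)\le2$. The points deleted before the first graft change it by at most
\[
n_0\Big(\frac{2D}\delta+1\Big)\frac{\delta}{n_0D}\le3 .
\]
So no point of $F_*$ is ever deleted. By the choice of $D$,
\[
\mathsf m:=\sum_{\lambda\in F_*}c_\lambda^2\ge\tfrac34\pi_c(I^\circ)\ge\tfrac38\pi_f^V(I^\circ).
\]
Put $g=\sum_{F_*}c_\lambda e'_\lambda$ and $g_0=\sum_{F_*}c_\lambda y_\lambda$. Then
$\langle f,g_0\rangle=\|g_0\|^2=\mathsf m$. The $e'_\lambda$ are orthogonal, so
$\|g\|^2\le(2+6C_1)^2\mathsf m$. Since $\sum c_\lambda=O(\delta^{-1/2})$ and $\PP(A)\to0$,
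\eqref{final} gives
\[
|\langle f,g-g_0\rangle|\le\|\one_Af\|\,(\|g\|+\|g_0\|)+\|f\|\,O(\delta^{1/2})=o(1).
\]
For small $\delta$, the captured mass is therefore at least
$\langle f,g\rangle^2/\|g\|^2\ge\frac12(2+6C_1)^{-2}\mathsf m$. This proves (iii).
\end{proof}

The windows must be short when $\|V\|_\infty$ is close to $\varepsilon$. However, by (ii), work on one
window has almost no effect on the heights of lower windows. So we can treat many of them, going
downwards.

\begin{lem}\label{lem-sweep}
Let $\|V\|_\infty<\varepsilon$, and let $(e_\lambda)$ be an eigenfamily of $V$ on a finite set
$E\subset\cE$. Let $J$ be a bounded open set disjoint from $E$, with $\inf J>\lambda_*$. For
$f\in\cH$ and $\kappa>0$, there are $V'\in\cV$ with $\|V'\|_\infty<\varepsilon$, a finite set
$F\subset J\cap\cE$, and an eigenfamily of $V'$ on $E\cup F$ that satisfies Lemma
\ref{lem-capture}(i), and whose part on $F$ captures mass at least $\vartheta\,\pi_f^V(J)/200$ of
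$f$. Here $\vartheta$ depends only on the coefficients, $\varepsilon$, and an upper bound for $J$.
\end{lem}

\begin{proof}
Assume $\pi^V_f(J)>0$. Choose $\varepsilon_0\in(\|V\|_\infty,\varepsilon)$ and $R$ with
$E\cup J\subset\Sigma$. Then $|V|=\varepsilon_0$ and $d_V\equiv\varepsilon_0$. Take $\mu\le\mu_0$ so
small that $\varepsilon_0+42\mu<\varepsilon$, and that the points at distance at least $\mu$ from
$\mathbb R\setminus J$ carry at least half of $\pi_f^V(J)$. These points are covered by the sets
$I_k^\circ$, where $I_k=[k\mu/4,k\mu/4+\mu]\subset J$. For some residue class of $k$ modulo $40$, the
corresponding sets $I_k^\circ$ have total mass at least $\pi_f^V(J)/80$.

Apply Lemma \ref{lem-capture} to the windows of this class in decreasing order, each time adding the
new points to $E$. Choose tolerances with sum less than $\min\{\kappa,\mu\}$. When we reach
$[a,a+\mu]$, all earlier windows lie above $a+10\mu$. So by (ii), the current potential $\tilde V$
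satisfies
\[
d_{\tilde V}(a+3\mu)\le d_V(a+4\mu)+\mu=\varepsilon_0+\mu .
\]
Thus $\sigma_*\le\varepsilon_0+41\mu$ at each step, and all potentials are bounded by
$\varepsilon_0+42\mu$.

By lower semicontinuity, for small tolerances each $I_k^\circ$ still has at least half of its original
mass when it is treated. The masses captured at the individual steps then add up to at least
$\vartheta\,\pi_f^V(J)/160$. Choosing each tolerance small in terms of the vectors already
constructed, we lose arbitrarily little of this afterwards.

Finally, an eigenvector $e$ at $\lambda$ is a $|\lambda-\lambda'|\,\|e\|$-quasimode at $\lambda'$. Since
$\cE$ is dense, Proposition \ref{prop-exact} moves the new eigenvalues into $J\cap\cE$, with
arbitrarily small further changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Give $\cV$ the metric $\PP(\int_0^T|V-V'|\dd t>0)$, which is complete by the Borel--Cantelli lemma.
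The product $\cV\times\cH^{\cE}$ is completely metrizable. Let $\cX_0$ be the set of its points
$(V,(e_\lambda))$ such that $\|V\|_\infty<\varepsilon$ and $(e_\lambda)$ is an eigenfamily of $V$ with
finitely many nonzero members. Let $\cX$ be the closure of $\cX_0$. Since $L$ is closed, $(e_\lambda)$
is an eigenfamily of $V$ at every point of $\cX$.

For $\lambda\in\cE$, the set $\{e_\lambda\ne0\}$ is open in $\cX$. It is dense by Corollary
\ref{cor-create}, applied with suitable $\varepsilon_0$ and $R$, because the new eigenvector can be
multiplied by a small number. For $f\in\cH$, let $\Phi_f$ be the mass of $f$ captured by
$(e_\lambda)$. This is a bounded lower semicontinuous function on $\cX$, so its points of continuity
form a residual set. By Baire's theorem, arbitrarily close to $(V_0,0)$ there is a point
$X=(V,(e_\lambda))\in\cX$ at which all $e_\lambda$ are nonzero and $\Phi_f$ is continuous for every $f$
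in a countable dense subset of $\cH$.

We claim that $\pi_f^V((\lambda_*,\infty)\setminus\cE)=0$ for these $f$. If not, there is a bounded
open interval $J_0$ with $\inf J_0>\lambda_*$ and $c:=\pi_f^V(J_0\setminus\cE)>0$. Let $\vartheta$
correspond to $\sup J_0$, and put $\kappa'=\vartheta c/2000$. There is an open neighbourhood $O$ of $X$
on which $|\Phi_f-\Phi_f(X)|<\kappa'$, and which restricts only the potential and the coordinates in a
finite set $E\subset\cE$. The open set $J=J_0\setminus E$ has $\pi_f^V(J)\ge c$.

Choose $X'\in\cX_0\cap O$ whose potential gives $J$ mass at least $c/2$, and replace its coordinates
outside $E$ by zero. It still lies in $\cX_0\cap O$. Lemma \ref{lem-sweep} gives $X''\in\cX_0\cap O$ with
\[
\Phi_f(X'')\ge\Phi_f(X')-\kappa'+\vartheta c/400=\Phi_f(X')+4\kappa' .
\]
This contradicts the choice of $O$, and proves the claim.

By density, the spectral projection of $L-V$ for $(\lambda_*,\infty)\setminus\cE$ vanishes. By
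\eqref{below}, the spectral measure of $L-V$ is carried by $\cE$, the point $\lambda_*$, and at most one
further point. So the eigenvectors are complete. Every point of $\cE$ is an eigenvalue, since
$e_\lambda\ne0$.
\end{proof}

\section{Application: the spectrum of a generic system}\label{sec-generic}

\begin{proof}[Proof of Theorem \ref{thm-generic}]
The potentials with $\|V\|_\infty<\varepsilon$ are dense in $\cV$ for the $L^1$ metric. Hence so are
those given by Theorem \ref{thm-main}. Let $f$ run through a countable dense subset of $\cH$. As in
\cite{Simon95}, consider the following countably many conditions on $V$:
\begin{itemize}
\item $\spec(L-V)$ meets a given open interval in $(\lambda_*,\infty)$ with rational endpoints;
\item $\pi_f^V(U)>\|f\|^2-1/k$ for some open set $U$ of Lebesgue measure less than $1/k$.
\end{itemize}
Each is open, and each holds for the potentials of Theorem \ref{thm-main}. So for generic $V$ the
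spectrum contains $[\lambda_*,\infty)$ and has no absolutely continuous part.

It remains to exclude eigenvalues. For a compact interval $J\subset(\lambda_*,\infty)$ with rational
endpoints, the function $\Psi_{f,J}(V)=\max_{\lambda\in J}\pi_f^V(\{\lambda\})$ is upper
semicontinuous. So a generic $V$ is a point of continuity of all the $\Psi_{f,J}$. Suppose that such a
$V$ has an eigenvalue $\lambda_0>\lambda_*$. Choose $f$ with $\mathsf m=\pi_f^V(\{\lambda_0\})>0$. Let
$C_1$ correspond to the bound $\lambda_0+1$, and put $\kappa=\frac15(1+2C_1)^{-2}$. Choose $J$ below
$\lambda_0+1$, with $\lambda_0$ in its interior and $\pi_f^V(J)<(1+\kappa)\mathsf m$. For all $\tilde V$
in an open neighbourhood $O$ of $V$,
\[
\pi_f^{\tilde V}(J)<(1+\kappa)\mathsf m,\qquad \Psi_{f,J}(\tilde V)>(1-\kappa)\mathsf m,\qquad
\pi^{\tilde V}_f(\operatorname{int}J)>\mathsf m/2 .
\]
Thus the mass of $J$ outside its largest atom is less than $2\kappa\mathsf m$, and this atom is an
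interior point of $J$.

Take $\tilde V\in O$ with $\|\tilde V\|_\infty<\varepsilon$. Let $a$ be this atom, and let $e$ be the
normalized projection of $f$ onto the eigenspace at $a$. Then $\langle f,e\rangle^2>\frac34\mathsf m$.
Fix suitable $\varepsilon_0$, $R$ and a small $\mu$. Apply Lemma \ref{lem-tune} with
\[
F=\{a,a+\delta\},\qquad y_a=y_{a+\delta}=e,\qquad\rho=\delta,\qquad\rho'=\delta^2 .
\]
As $\delta\to0$ we have $\PP(A)\to0$, so $V'\in O$ for small $\delta$. For both $\lambda\in F$, we have
$\|y'_\lambda\|\le1+2C_1$ and $\|\one_{A^c}(y'_\lambda-e)\|\to0$. Hence
$\langle f,y'_\lambda\rangle\to\langle f,e\rangle$. The spectral component of $y'_\lambda$ outside
$[\lambda-\delta/3,\lambda+\delta/3]$ has norm at most $3\delta$. By the Cauchy--Schwarz inequality,
for small $\delta$ each of these two disjoint subintervals of $J$ has $\pi_f^{V'}$-mass at least
$\frac12(1+2C_1)^{-2}\mathsf m>2\kappa\mathsf m$. This is a contradiction.
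\end{proof}

\section{Deterministic coefficients and an example}\label{sec-det}

For $\lambda\in\mathbb R$, take a nonzero solution of the ODE with source $\lambda y$ and $y(T)=0$, and
put $k_\lambda=x/y$. Where it is finite, it satisfies the dual Riccati equation of \cite{Peng,JW2},
\begin{equation}\label{riccati}
\dot k_\lambda=\mathsf ck_\lambda^2+2\mathsf ak_\lambda-\mathsf b+\lambda h .
\end{equation}
The number $\lambda$ is an eigenvalue of $\ell_s$ exactly when $k_\lambda(s)=-\gamma(s)$.

\begin{proof}[Proof of Proposition \ref{prop-det}]
By Lemma \ref{lem-op}(ii), multiplication by $\nu_j$ on $L^2(0,T)$ is unitarily equivalent to a direct
summand of $L$, for each $j$. If the eigenvectors of $L$ were complete, each $\nu_j$ would take only
countably many values outside a null set. Then $\nu_1=\lambda$ and $\nu_2=\lambda'$ would both be
constant on some set $S$ of positive measure. On $S$ we would have $k_\lambda=k_{\lambda'}=-\gamma$. At a
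non-isolated point of $S$, the derivatives of $k_\lambda$ and $k_{\lambda'}$ would agree as well. By
\eqref{riccati}, $\lambda=\lambda'$, which contradicts $\nu_1<\nu_2$.
\end{proof}

\begin{rem}
If no $\nu_j$ is constant on a set of positive measure, then Lemma \ref{lem-op}(ii) shows that the
eigenvalues of $L$ are those of $\ell$, and that they are simple. The assertion in
\cite[Theorem 4.7]{JW2} that all large eigenvalues are simple needs some hypothesis of this kind.
Indeed, the ODE does not involve $\gamma$. For $H_{13}=0$ and any large $\lambda$, we may therefore
choose $H_{33}=k_\lambda$ on an interval where $k_\lambda<0$. Then $\lambda$ has infinite multiplicity.
Our proofs do not use that assertion.
\end{rem}

\begin{exam}
Let $T=3\pi/4$ and $0<\varepsilon<1$, and consider
\[
\dd x_t=(\lambda+V_t-1)y_t\,\dd t-z_t\,\dd B_t,\qquad -\dd y_t=x_t\,\dd t-z_t\,\dd B_t,\qquad x_0=y_T=0 .
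\]
Here $\nu_j(t)=1+k^2$, where $k>0$ solves $k(T-t)+\arctan k=j\pi$. So each $\nu_j$ is strictly
increasing, and $\lambda_c=2$. For $V=0$, the eigenvalues are $1+\frac49(2m-1)^2$, $m\ge1$, and the
eigenfunctions are not complete. By Theorem \ref{thm-main}, there is a potential $0\le V\le\varepsilon$,
identically zero with probability at least $1-\varepsilon$, for which the eigenfunctions are complete
and the eigenvalues above $2-\varepsilon$ are exactly the rational numbers in that range. By Theorem
\ref{thm-generic}, for generic $V$ there are no eigenvalues above $2-\varepsilon$.
\end{exam}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-op}}

\begin{proof}
For a solution on $[t,T]$ with $y_T=0$, It\^o's formula for $xy$ gives
\begin{equation}\label{energy}
\EE\int_t^Thfy\,\dd s=\EE\int_t^T(\mathsf cx^2+\mathsf by^2+\gamma z^2)\,\dd s-\EE[x_ty_t].
\end{equation}
Under our two initial conditions, $-x_ty_t$ equals $0$ or $\gamma(t)y_t^2$. This gives uniqueness, the
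lower bound in (i), and $\EE\int(x^2+y^2+z^2)\dd s\le C\|f\|^2$. The first estimate in (iii) then follows
from the equations and Doob's inequality. For the second, note that
\[
\xi_{s'}-\xi_s=\big(\gamma(s')-\gamma(s)\big)y_s+\int_s^{s'}\big(\gamma(s')-\gamma(r)\big)z_r\,\dd B_r+Z,
\]
where the drift term $Z$ satisfies $\|Z\|_2\le C|s'-s|^{1/2}\|f\|$, and use the uniform continuity of
$\gamma$.

For existence, write $f\in\cH_t$ by martingale representation as
\[
f_s=f^0(s)+\int_t^sk^r(s)\,\dd B_r,\qquad f^0(s)=\EE[f_s\,|\,\sF_t].
\]
By It\^o's isometry, $f\mapsto(f^0,k)$ is a unitary map of $\cH_t$ onto
\[
\big(L^2(\sF_t)\otimes L^2([t,T],h)\big)\oplus\int_{[t,T)}^\oplus L^2(\sF_r)\otimes L^2([r,T],h)\,\dd r .
\]
Let $(\bar x^r,\bar y^r)$ solve the ODE with source $k^r$ and the boundary conditions of $\ell_r$. By
\eqref{energy}, it is bounded by $C\|k^r\|_{L^2}$, uniformly in $r$. Let $(\bar x,\bar y)$ solve the ODE
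with source $f^0$ and the boundary conditions of $\ell_t$; for $G$, take $t=0$ and those of $\ell$. Put
\[
(x_s,y_s)=(\bar x,\bar y)(s)+\int_t^s(\bar x^r,\bar y^r)(s)\,\dd B_r,\qquad z_r=\bar y^r(r).
\]
Since $\bar x^r(r)=-\gamma(r)\bar y^r(r)$, the stochastic Fubini theorem shows that this solves
\eqref{normal} with the required boundary conditions. So $G_t$ acts as $\ell_t^{-1}$ on $f^0$ and as
$\ell_r^{-1}$ on $k^r$. The same holds for $G$, with $\ell^{-1}$ on $f^0$. This proves self-adjointness
and (ii). The commutation in (i) follows from uniqueness.
\end{proof}

\subsection{Proof of Lemma \ref{lem-nonres}}

\begin{proof}
Only the indices $2\le j\le C$ matter. Fix a time $t_0$, and consider the eigenfunctions for $\chi=0$.
Each function $\phi_1^2-\phi_j^2$ is nonzero, because $\phi_j$ has a zero in $(t_0,T)$ and $\phi_1$ has
none. So there is a function $\chi_0$ with values in $[0,1]$ for which all the finitely many numbers
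$\int_{t_0}^Th\chi_0(\phi_1^2-\phi_j^2)\dd s$ are nonzero. For $\chi=\tau\chi_0$, these numbers are the
derivatives $\partial_\tau\Delta_j$ at $\tau=0$. The derivatives stay bounded away from zero for
$(t,\tau)$ near $(t_0,0)$.

By compactness, for each admissible $t$ we can choose $\chi_0$ so that $|\partial_\tau\Delta_j|\ge1/C$
for $0\le\tau\le1/C$. The set of $\tau\in[0,\mu]$ for which $|\Delta_j-v_i|<D$ for some $i$ and some
$j\ge2$ then has measure at most $CKD$. For $D=\mu/(2CK)$, it does not cover $[0,\mu]$.
\end{proof}

\end{document}
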